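\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbf E}
\renewcommand{\Pr}{\mathbf P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\err}{\operatorname{err}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Leaving Out Every Subset:\\ Sharp Margin Bounds from Deterministic Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Raginsky and Recht bound the total leave-one-out hinge loss of a hard-margin support vector machine, on any separable data set, by the squared radius-to-margin ratio $K$. We show that their bound is the first-order term of a deterministic inequality that accounts for all deleted subsets at once. The inequality holds for arbitrary minimum-norm problems with linear constraints in Hilbert space. For $n$ i.i.d.\ observations, it upgrades the in-expectation bound $K/n$ to a high-probability bound with the same leading constant. For the classification error we obtain $(K+\sqrt{2K\Lambda}+O(\Lambda))/n$ with probability $1-\delta$, where $\Lambda=\log(1/\delta)+4\log(K+2)$. Neither the coefficient $1$ nor the coefficient $\sqrt2$ can be lowered. The best previous bound, due to Hanneke and Kontorovich, is $648(K+\log(1/\delta))/n$ and does not cover the hinge loss.
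\end{abstract}

\section{Introduction}

One way to explain generalization is to prove a geometric fact about all finite data sets and to bring in a sampling model only afterwards. \citet{RR26} develop this program for several learning problems. For the hard-margin support vector machine (SVM) $f_S$ trained on points of norm at most $R$, their Theorem~5 says that the leave-one-out hinge losses add up to at most $K=R^2\|f_S\|^2$; they trace the result to \citet{VC74}. Averaging gives an expected risk of order $K/n$. Deleting one point, however, reveals only the first moment of the risk. To say something strong about the particular classifier we have trained, we need to delete many points together.

The closest earlier work is that of \citet{HK26}. For data in the unit ball, they count the sets of $q$ points that are all misclassified by the SVM trained on the other points, when that SVM has squared norm at most $k$. They show that there are at most $e^{8k+2q}$ such sets, and deduce that the classification error is at most $648(K+\log(1/\delta))/n$ with probability $1-\delta$. This rate, stated earlier in \citet{HK21}, is optimal up to the constant. Two questions remain. Must high confidence cost a constant factor over the leave-one-out bound? And can the hinge loss, which also registers arbitrarily small margin violations, be controlled at this rate? Other log-free results do not settle these questions. Scenario optimization and stable compression \citep{CG08,BHMZ20} pay for the dimension or the number of support constraints, either of which can be much larger than $K$. The stability bounds of \citet{NN26} pay for worst-case sensitivity, and a single point can change the loss of a hard-margin SVM by a constant.

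We show that no constant factor is lost, even for the hinge loss. Our bounds resemble Kraft's inequality in coding theory: every deleted subset receives an explicit weight, and the weights sum to at most one. The main result, Theorem~\ref{thm:hinge}, contains the inequality of Raginsky and Recht as a limiting case. Theorem~\ref{thm:errors} treats classification errors more precisely. Its exponent exceeds the best possible one by less than any power of the deletion parameter, as that parameter tends to zero.

We take several ingredients from \citet{HK26}: the identity \eqref{eq:variance} for the variance of a random solution, induction on the number of undecided constraints, and the ghost-sample passage from deletions to moments, including the treatment of the empirical radius. In place of their entropy estimate, we localize the weighted sum by a Gaussian window and examine the optimality conditions of a putative counterexample. Differentiating in the scale of the window is in the spirit of Herbst's argument \citep{Ledoux01}. Using minimality to make each single deletion unlikely is reminiscent of the spread families of \citet{ALWZ21}.

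Section~\ref{sec:setup} fixes notation. Section~\ref{sec:comparison} reduces inequalities over all deleted subsets to inequalities about one real random variable. Sections~\ref{sec:hinge} and~\ref{sec:errors} apply this reduction to the hinge loss and to classification errors, and each closes with the consequences for i.i.d.\ data.

\section{The setup}\label{sec:setup}

Let $\cF$ be a real Hilbert space. A sample $S$ is a list of pairs $(u_i,b_i)\in\cF\times\mathbb R$, $i\in[n]$, and $R$ denotes any upper bound on the norms $\|u_i\|$. We study the program
\begin{equation}\label{eq:program}
\text{minimize }\tfrac12\|f\|^2\qquad\text{subject to }\quad h_i(f):=b_i-\langle u_i,f\rangle\le0,\quad i\in[n].
\end{equation}
If it is feasible, it has a unique solution $f_S$, and there are Lagrange multipliers $\alpha_i\ge0$ with
\begin{equation}\label{eq:kkt}
f_S=\sum_i\alpha_iu_i,\qquad \alpha_ih_i(f_S)=0 .
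\end{equation}
Let $A(S)$ be the least value of $\sum_i\alpha_i$ among such multipliers. The SVM (without intercept) is the case in which $b_i=1$ and $u_i$ is a feature vector multiplied by its label. There $(h_i)_+$ is the hinge loss, $h_i\ge1$ is a classification error, and \eqref{eq:kkt} gives $A(S)=\|f_S\|^2$.

\paragraph{Deletions.} For $I\subset[n]$, let $S\setminus I$ be the sample with the indices in $I$ removed. Write $f^I=f_{S\setminus I}$ and $A^I=A(S\setminus I)$; both are zero if $I=[n]$. Define
\[
\cD(S):=\{I\subset[n]:\ S\setminus I\text{ is feasible and }h_i(f^I)>0\text{ for all }i\in I\}.
\]
The sample $S$ itself need not be feasible. Every $I\in\cD(S)$ equals $\{i:h_i(f^I)>0\}$, so distinct members of $\cD(S)$ have distinct solutions. In this notation, Theorem~5 of \citet{RR26} states that, for the SVM on a separable sample,
\begin{equation}\label{eq:loo}
\sum_{i=1}^n h_i(f^{\{i\}})_+\le R^2A(S).
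\end{equation}

\paragraph{Scaling.} Dividing every $u_i$ by $R$ leaves the violations $h_i(f^I)$ unchanged and multiplies $A^I$ by $R^2$. Multiplying every $b_i$ by a positive number multiplies both the violations and $A^I$ by that number. Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

\section{A variational principle for families of deletions}\label{sec:comparison}

The probabilities in this section are normalized finite sums and involve no assumption on the data. Fix a set $\cV\subset(0,\infty)$ of permitted violations and two functions:
\begin{itemize}
\item a log-weight $w(\lambda,r,h)\le0$, defined for $\lambda,r\ge0$ and $h\in\cV$, which is continuous in $(\lambda,r)$ and locally Lipschitz in $\lambda$, with right derivative $\dot w$ in $\lambda$;
\item a price $\theta:[0,\infty)\to(0,\infty)$, which is continuous and nonincreasing, with a finite right derivative $\dot\theta$ on $(0,\infty)$.
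\end{itemize}
Let $H$ be a random variable with finitely many values in $(-\infty,0]\cup\cV$ and $\Pr[H>0]>0$. We write $\E_+$ for expectation given $H>0$, and
\[
x=\Pr[H>0],\qquad m=\E_+H,\qquad g=\E H\le xm .
\]
A \emph{test} consists of such an $H$ and numbers $\lambda>0$ and $r,a\ge0$ satisfying:
\begin{itemize}
\item[(T1)] $\theta(\lambda)\,a\le x$;
\item[(T2)] $x\,\E_+\exp\big(\lambda(2s(H-g)-s^2)-w(\lambda,r,H)\big)\le1$ for every $s\in\mathbb R$;
\item[(T3)] $r$ maximizes $\E_+w(\lambda,\cdot,H)$ over an interval $[0,\bar r]$ with $\bar r>\max H$.
\end{itemize}

\begin{lemma}\label{lem:comparison}
Suppose that every test satisfies
\begin{equation}\label{eq:test}
ag\le x\,\E_+\dot w(\lambda,r,H)-a\,\dot\theta(\lambda).
\end{equation}
Then, for every sample with $\|u_i\|\le1$,
\[
\sum_I\exp\Big(\sum_{i\in I}w\big(0,0,h_i(f^I)\big)-\theta(0)A^I\Big)\le1,
\]
where the sum is over those $I\in\cD(S)$ for which $h_i(f^I)\in\cV$ for all $i\in I$.
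\end{lemma}

\begin{proof}
For each $I$ in the sum, fix multipliers $\alpha^I$ attaining $A^I$, extended by zero on $I$. Fix $\bar r>0$ larger than all the violations that occur. Let $J\subset[n]$, and let $\cG$ be a family of sets from the sum for which $I\setminus J$ does not depend on $I\in\cG$. We prove by induction on $|J|$ that
\[
Z(\lambda,c,r):=\sum_{I\in\cG}\exp\Big(\sum_{i\in I\cap J}w\big(\lambda,r_i,h_i(f^I)\big)-\theta(\lambda)\sum_{i\in J}\alpha^I_i-\lambda\|f^I-c\|^2\Big)\le1
\]
for all $\lambda\ge0$, $c\in\cF$ and $r\in[0,\bar r]^J$. The lemma is the case $J=[n]$, $\lambda=0$, $r=0$. Each summand is at most one, which settles the case $|\cG|\le1$ and hence the case $J=\varnothing$.

Assume the claim for smaller index sets, and suppose that $Z>1$ somewhere. Choose $\varepsilon>0$ so that $Ze^{-\varepsilon/(1+\sqrt\lambda)}$ still exceeds one somewhere. This function attains its maximum. Indeed, projecting $c$ onto the compact convex hull of the $f^I$ does not decrease $Z$. Moreover, if $d>0$ is the least distance between two of the $f^I$, then $Z\le1+|\cG|e^{-\lambda d^2/4}$, which rules out large $\lambda$. The maximum is not at $\lambda=0$: on moving away from zero, $\log Z$ loses at most $O(\lambda)$, while the logarithm of the extra factor gains $\varepsilon\sqrt\lambda/(1+\sqrt\lambda)$. At a maximizer, therefore, $\lambda>0$, $Z>1$, and the right derivative $\partial_\lambda\log Z$ is strictly negative.

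Fix a maximizer. Draw $I\in\cG$ with probability proportional to its summand, and set
\[
f=f^I,\qquad H_i=h_i(f),\qquad g_i=\E H_i,\qquad a_i=\E\alpha_i^I.
\]
Stationarity in $c$ gives $c=\E f$, so $\langle u_i,f-c\rangle=g_i-H_i$. As in Lemma~3.1 of \citet{HK26}, the conditions \eqref{eq:kkt} now yield
\begin{equation}\label{eq:variance}
\E\|f-c\|^2=\E\langle f,f-c\rangle=\sum_{i=1}^n\E\big[\alpha_i^I(g_i-H_i)\big]=\sum_{i=1}^na_ig_i .
\end{equation}
An index outside $J$ is either always deleted, so that $a_i=0$, or never deleted, so that $g_i\le0$. Consequently,
\begin{equation}\label{eq:derivative}
\partial_\lambda\log Z\ge\sum_{i\in J}\Big(\E[\dot w(\lambda,r_i,H_i);H_i>0]-a_i\dot\theta(\lambda)-a_ig_i\Big).
\end{equation}
The terms with $\Pr[H_i>0]=0$ are nonnegative. We check that each other $i\in J$ gives a test $(H_i,\lambda,r_i,a_i)$.

Apply the induction hypothesis, with index set $J\setminus\{i\}$, to the members of $\cG$ not containing $i$. It gives $Z\,\E[e^{\theta(\lambda)\alpha_i^I};H_i\le0]\le1$. Since $Z>1$ and $e^t\ge1+t$, we get $\Pr[H_i\le0]+\theta(\lambda)a_i\le1$, which is (T1).

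Next apply it to the members containing $i$, with center $c-su_i$. For these members $\alpha_i^I=0$, and
\[
\|f-c+su_i\|^2\le\|f-c\|^2-2s(H_i-g_i)+s^2 .
\]
Thus the left side of (T2) is at most $1/Z<1$.

Finally, replacing $r_i$ by $r'\in[0,\bar r]$ multiplies $Z$ by $\E e^Y$, where $Y=w(\lambda,r',H_i)-w(\lambda,r_i,H_i)$ on $\{H_i>0\}$ and $Y=0$ elsewhere. By maximality $\E e^Y\le1$, so $\E Y\le0$. This is (T3).

By \eqref{eq:test}, every term in \eqref{eq:derivative} is nonnegative, a contradiction.
\end{proof}

We will often use the following consequence of (T2). Let $B$ be the event $\{H>0\}$, or an event $\{H\ge t\}$ of positive probability with $t>0$, and let $m_B=\E[H\mid B]\ge m$. Restrict the expectation in (T2) to $B$, take $s=m_B-g$, and apply Jensen's inequality. Since $g\le xm_B$, we obtain
\begin{equation}\label{eq:jensen}
\log\Pr[B]\le\E[w\mid B]-\lambda(m_B-g)^2\le\E[w\mid B]-\lambda(1-x)^2m_B^2 .
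\end{equation}

\section{A variational principle for the hinge loss}\label{sec:hinge}

Our main result weights each deleted point by its violation, clipped at an arbitrary level $M$.

\begin{theorem}\label{thm:hinge}
There are absolute constants $\tau_0,C>0$ such that, for every sample, every $M>0$ and every $0<\tau\le\tau_0$,
\begin{equation}\label{eq:main}
\sum_{I\in\cD(S)}\tau^{|I|}\prod_{i\in I}\min\Big\{\frac{h_i(f^I)}M,1\Big\}\;\exp\Big(-(1+C\tau)\,\tau\,\frac{R^2A^I}M\Big)\le1 .
\end{equation}
\end{theorem}

If $S$ is feasible and $M$ exceeds all the violations, the left side equals
\[
1+\frac\tau M\Big(\sum_ih_i(f^{\{i\}})_+-R^2A(S)\Big)+O(\tau^2)
\]
as $\tau\to0$, so \eqref{eq:loo} follows. The correction $C\tau$ cannot be dropped: the single constraint $\langle u,f\rangle\ge1$ with $\|u\|=M=1$ forces $C\ge1/2$. We have not optimized the constants, and the proof gives a very small $\tau_0$ and a very large $C$.

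\begin{proof}
By scaling, assume $R=1$ and $M=\tau$. We apply Lemma~\ref{lem:comparison} with $\cV=(0,\infty)$. The natural log-weight is $\log h+\lambda(2rh-r^2)$, but it must be made nonpositive, so we flatten it gradually.

\emph{The weight.} For $\eta\in(0,1]$, let $D:\mathbb R\to(0,\infty)$ be the increasing solution of
\[
D'=1-F(D),\quad D(0)=\eta,\qquad\text{where}\quad F(D)=\frac{1+4D}{1+5D}\,e^{-(D-25)_+/2}.
\]
It exists globally and stays positive, since $1-F$ is bounded and Lipschitz on $[0,\infty)$ and vanishes only at zero. Note that $D'\le D$. Put $\Psi(t)=t-D(t)+\eta$. Then $\Psi(0)=0$ and $\Psi'=F(D)\in(0,1)$ is decreasing. Since $F/(1-F)=1/D+4$ for $D\le25$,
\[
\sup\Psi=\int_\eta^\infty\frac{F(D)}{1-F(D)}\,dD\le\log\frac1\eta+C_0
\]
for an absolute constant $C_0$. Choose $\eta=4e^{C_0}\tau$ and $\beta=1-16\tau$, and define
\[
w(\lambda,r,h)=\log\min\{h,\tau\}+\Psi\big(\beta\lambda(2rh-r^2)\big),\qquad \theta\equiv\frac{e^\eta+3\eta}\beta\le1+C\tau .
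\]
Then $\Psi\le\log(1/(4\tau))$, $w\le-\log4$, and $w(0,0,h)=\log\min\{h,\tau\}$. It remains to verify \eqref{eq:test} for all sufficiently small $\tau$.

\emph{A reduction.} Fix a test. On $\{H>0\}$, write $t=\beta\lambda(2rH-r^2)$, $\sigma=\Psi'(t)$ and $D=D(t)$. The derivative of $\E_+w$ in $r$ is $2\beta\lambda\E_+[\sigma(H-r)]$, which is positive at $0$ and negative at $\bar r$. So (T3) gives $r>0$ and, with $\kappa=H/r$,
\begin{equation}\label{eq:stationary}
\E_+[\sigma\kappa]=\E_+\sigma,\qquad \E_+\dot w=\beta r^2\E_+[\sigma(2\kappa-1)]=\beta r^2\E_+\sigma>0 .
\end{equation}
In particular, \eqref{eq:test} holds if $g\le0$, and we assume $g>0$. Let $Q=\E_+[\kappa/\sigma]$. As functions of $H$, $\sigma$ is decreasing, while $\kappa$ and $\kappa/\sigma$ are increasing. Chebyshev's association inequality, applied to the pairs $(\sigma,\kappa)$ and $(\sigma,\kappa/\sigma)$, therefore gives
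\begin{equation}\label{eq:association}
1\le\E_+\kappa=m/r\le Q\,\E_+\sigma\le Q .
\end{equation}
By (T1), $ag\le x^2m/\theta\le x^2rQ\,\E_+\sigma/\theta$. In view of \eqref{eq:stationary}, it suffices to prove
\begin{equation}\label{eq:goal}
xQ/r\le\beta\theta=e^\eta+3\eta .
\end{equation}

\emph{Preliminary estimates.} Let $z=\lambda m^2$ and $L=\log(1/\tau)$. By \eqref{eq:jensen}, $x\le1/4$. Since $\E_+t\le z$ and $\Psi$ is concave and increasing, $\E_+\Psi(t)\le\Psi(z)\le\min\{z,L\}$. Using \eqref{eq:jensen} again,
\[
\log x\le-L+\min\{z,L\}-(1-2x)z\le-L+2xL .
\]
This gives first $x\le\sqrt\tau$ and then $x\le\tau e^{2\sqrt\tau L}$. Also, \eqref{eq:jensen} and $w\le0$ give $\log x\le-z/2$, so $zx\le2x\log(1/x)$. Recall that $r\le m$ and $0<g\le xm$. For small $\tau$ we conclude that
\begin{equation}\label{eq:apriori}
x\le2\tau,\qquad\lambda rg\le zx\le\tfrac1{10},\qquad\lambda g^2\le zx^2\le1 .
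\end{equation}

We now use (T2) twice, together with $e^{-w}\ge e^{-\Psi(t)}/(r\kappa)$. For $s=\beta r$ we have $\lambda(2s(H-g)-s^2)=t-\Delta$, where $\Delta=\beta\lambda r(2g-16\tau r)$. Hence
\begin{equation}\label{eq:first}
\frac xr\,\E_+\big[e^D/\kappa\big]\le e^{\eta+\Delta}.
\end{equation}
Averaging (T2) over $s\sim N(0,1/(2\lambda))$ gives $x\,\E_+e^{\lambda(H-g)^2/2-w}\le\sqrt2$. As $(H-g)^2\ge H^2/2-g^2$, it follows that
\begin{equation}\label{eq:second}
\frac xr\,\E_+\big[e^{\lambda H^2/4-\Psi(t)}/\kappa\big]\le\sqrt{2e}<3 .
\end{equation}

\emph{A pointwise inequality.} We claim that, on $\{H>0\}$,
\begin{equation}\label{eq:pointwise}
e^D+\eta\,e^{\lambda H^2/4-\Psi(t)}\ge\big(1+\mathbf 1\{D>25\}\big)\frac{\kappa^2}\sigma-2\sigma\kappa(\kappa-1).
\end{equation}
Suppose $D\le25$, and put $d=1-\sigma=D/(1+5D)<1/5$. The right side is the concave quadratic $2\sigma\kappa-(2\sigma-1/\sigma)\kappa^2$, whose maximum over $\kappa$ is
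\[
\frac{\sigma^3}{2\sigma^2-1}=1+\frac{d+d^2-d^3}{1-4d+2d^2}\le1+\frac{d(1+d)}{1-4d}\le1+\frac d{1-5d}=1+D\le e^D.
\]
Suppose $D>25$. Then $\sigma\ge e^{-D/2}$, so the right side is at most $2\kappa^2e^{D/2}+1/2$. If $\kappa\le e^{D/4}/2$, this is at most $e^D$. Otherwise $\kappa>250$, and it is at most $8\kappa^4+1/2\le e^{\kappa/8-2}$. Here $t>0$, so $\Psi(t)\le t$, and $D'\le D$ gives $25<D\le\eta e^t$. Thus $t\ge1$ and $\eta\ge e^{-t}$. Moreover, $t\le2\lambda rH$ gives $\lambda H^2\ge\kappa t/2$. The second term on the left of \eqref{eq:pointwise} is therefore at least $e^{t(\kappa/8-2)}\ge e^{\kappa/8-2}$. This proves the claim.

\emph{Conclusion.} Divide \eqref{eq:pointwise} by $\kappa$ and apply $\E_+$. The last term disappears by \eqref{eq:stationary}. With $Q_1=\E_+[\kappa/\sigma;D>25]$, the bounds \eqref{eq:first} and \eqref{eq:second} give
\[
\frac xr(Q+Q_1)\le e^{\eta+\Delta}+3\eta .
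\]
If $Q\le4$, then \eqref{eq:association} and \eqref{eq:apriori} give $g\le xm\le8\tau r$. So $\Delta\le0$, and \eqref{eq:goal} follows. If $Q>4$, we use that $\sigma>4/5$ on $\{D\le25\}$ to get $Q-Q_1\le\frac{25}{16}\E_+[\sigma\kappa]<2$. Then $Q+Q_1\ge3Q/2$, while $\Delta\le2\lambda rg\le1/5$. Since $\frac23e^{1/5}<1$, \eqref{eq:goal} follows again.
\end{proof}

\begin{remark}
Theorem~\ref{thm:hinge} also covers minimum-norm interpolation. Write each equation $\langle u_i,f\rangle=y_i$ as two inequalities, and for each deleted point remove only the violated one. Then \eqref{eq:main} holds with $h_i(f^I)$ replaced by the absolute residual, and with $A^I$ replaced by the least $\ell^1$ norm of coefficients expressing $f^I$ through the retained $u_i$.
\end{remark}

\paragraph{Consequences for i.i.d.\ data.} Now let $\cF$ be separable, and let $S$ consist of $n$ independent draws from a law $\mu$. Fix $R_0\ge0$ and put $R_S=\max\{R_0,\|u_1\|,\dots,\|u_n\|\}$. Taking $R_0=0$ gives the empirical radius. Set $K=R_S^2A(S)$. Below, ``with probability at least $1-\delta$'' means that the event on which $S$ is feasible and the bound fails has probability at most $\delta$. For a measurable $\ell:\mathbb R\to[0,1]$ vanishing on $(-\infty,0]$, let
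\[
\cL_\ell=\int\ell\big(b-\langle u,f_S\rangle\big)\,\mathbf 1\{\|u\|\le R_S\}\,d\mu(u,b).
\]

\begin{lemma}\label{lem:iid}
Let $p,\vartheta>0$, and suppose that $\sum_{I\in\cD(W)}p^{|I|}\prod_{i\in I}\ell(h_i(f^I))\,e^{-\vartheta R^2A^I}\le1$ for every sample $W$ and every bound $R$ on its radius. Then, with probability at least $1-\delta$,
\[
np\,\cL_\ell\le v+2\log(2v+6),\qquad v=\vartheta K+\log(1/\delta).
\]
\end{lemma}

\begin{proof}
The first step follows Lemma~4.3 and Proposition~4.4 of \citet{HK26}. Draw a sample $W$ of size $n+q$, and apply the hypothesis with $R=R_W$. Keep only the sets $I$ of size $q$ whose points have norm at most $R_{W\setminus I}$; for these sets, $R_{W\setminus I}=R_W$. By exchangeability and independence,
\[
\binom{n+q}q\,\E\big[(p\cL_\ell)^qe^{-\vartheta K}\big]\le1,
\]
where expectations are restricted to feasible $S$. With $y=np\cL_\ell$, we get $\E[y^qe^{-\vartheta K}]/q!\le1$. Multiply by $1/((q+1)(q+2))$ and sum over $q\ge0$. Jensen's inequality for a Poisson variable of mean $y$ shows that
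\[
\sum_{q\ge0}\frac{y^q}{q!\,(q+1)(q+2)}\ge\frac{e^y}{(y+2)^2},
\]
so $\E[e^{y-\vartheta K}/(y+2)^2]\le1$. By Markov's inequality, $y\le v+2\log(y+2)$ with probability at least $1-\delta$. Since $2\log(y+2)\le y/2+2$, this implies $y\le2v+4$, which we substitute into the logarithm.
\end{proof}

The mass that $\cL_\ell$ ignores is handled by the standard order-statistic bound \citep[Lemma~4.2]{HK26}
\begin{equation}\label{eq:radius}
\Pr\big[n\,\mu(\|u\|>R_S)>\log(2/\delta)\big]\le\delta/2 .
\end{equation}
From here on, the statistical statements concern the SVM, for which $K=R_S^2\|f_S\|^2\ge1$. For $\delta\in(0,1)$ and integers $k\ge1$, write
\[
\Lambda=\log\frac{(K+2)^4}\delta,\qquad\Lambda_k=\log\frac{(k+1)^4}\delta,\qquad\delta_k=\frac\delta{2k(k+1)} .
\]
Note that $\sum_k\delta_k=\delta/2$, that $\log(1/\delta_k)\le\Lambda_k$, and that $\Lambda_{\lceil K\rceil}\le\Lambda$.

\begin{corollary}\label{cor:hinge}
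With probability at least $1-\delta$,
\[
n\int\min\big\{(1-\langle u,f_S\rangle)_+,1\big\}\,d\mu\le K+C\big(\sqrt{K\Lambda}+\Lambda\big).
\]
If $\|u\|\le R_0$ almost surely, then with probability at least $1-\delta$,
\[
n\int(1-\langle u,f_S\rangle)_+\,d\mu\le K+C\big(K^{3/4}\sqrt\Lambda+\sqrt K\,\Lambda\big).
\]
\end{corollary}

\begin{proof}
Fix $k$ and $M\ge1$. By Theorem~\ref{thm:hinge}, Lemma~\ref{lem:iid} applies with $\ell(h)=\min\{h_+/M,1\}$, $p=\min\{\tau_0,\sqrt{M\Lambda_k/k}\}$ and $\vartheta=(1+Cp)p/M$. Use it at level $\delta_k$. If $K\le k$, then $v\le Ck+\Lambda_k$, so $2\log(2v+6)\le C\Lambda_k$ and
\[
nM\cL_\ell\le K+Cpk+CM\Lambda_k/p\le K+C\big(\sqrt{Mk\Lambda_k}+M\Lambda_k\big).
\]
Take a union bound over $k$ and use $k=\lceil K\rceil\le2K$. The first claim follows from $M=1$ and \eqref{eq:radius}. For the second, take $M=2\sqrt k$. The hinge loss is almost surely at most $1+\sqrt K\le M$, so nothing is clipped.
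\end{proof}

At fixed confidence, both right sides are $(1+o(1))K$ as $K\to\infty$, uniformly in $n$, $\mu$ and the dimension.

\section{A variational principle for classification errors}\label{sec:errors}

If only violations of size at least one are counted, the constants can be made explicit and the second-order term exact. Let $\cD_1(S)$ consist of those $I\in\cD(S)$ with $h_i(f^I)\ge1$ for all $i\in I$.

\begin{theorem}\label{thm:errors}
Every sample satisfies
\begin{equation}\label{eq:kraft}
\sum_{I\in\cD_1(S)}p^{|I|}e^{-\vartheta R^2A^I}\le1
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(a)] $0<p<1$ and $\vartheta=\dfrac2{\sqrt e}\,\dfrac p{(1-p)^2}$;
\item[(b)] $0<p\le1/64$ and $\vartheta=\log\dfrac1{1-p}+3\sqrt p\,\exp\Big(-\dfrac{\log^2(1/p)}{32}\Big)$.
\end{itemize}
For every $p\in(0,1)$ and every $\vartheta<\log\frac1{1-p}$, some SVM sample violates \eqref{eq:kraft}.
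\end{theorem}

For instance, part (a) with $p=e^{-2}$ reduces the count $e^{8k+2q}$ of \citet[Theorem~2.2]{HK26} to $e^{0.22k+2q}$. The second term in (b) is $O(p^j)$ for every $j$. We do not know whether it can be removed.

\begin{proof}
For orthonormal $u_i$ and $b_i=1$, the sum equals $(p+e^{-\vartheta})^n$, which proves the last assertion. For (a) and (b), assume $R=1$ and apply Lemma~\ref{lem:comparison} with $\cV=[1,\infty)$, so that $m\ge1$. Both log-weights below are independent of $r$ and nondecreasing in $\lambda$. Hence only tests with $g>0$ need checking.

(a) Take $w=\log p$. Let $\varphi(t)=\sup_{m\ge1}me^{-tm^2}$, which equals $(2et)^{-1/2}$ for $t\le1/2$ and $e^{-t}$ for $t\ge1/2$. Then $\int_0^\infty\varphi=2/\sqrt e$. Put $\theta(\lambda)=p\int_\lambda^\infty\varphi((1-p)^2t)\,dt$, so that $\theta(0)=\vartheta$. By \eqref{eq:jensen}, $x\le p$ and
\[
g\le xm\le pm\,e^{-\lambda(1-p)^2m^2}\le-\dot\theta(\lambda),
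\]
which gives \eqref{eq:test}.

(b) Let $L=\log(1/p)$ and $U=L/4$. The function $y\mapsto\log(p/y)/(1-y)^2$ decreases strictly from $\infty$ to $0$ on $(0,p]$, because $2y\log(p/y)\le2p/e<1-y$ there. Let $\xi:[0,\infty)\to(0,p]$ be its inverse. Then
\begin{equation}\label{eq:xi}
0<y\le pe^{-\lambda(1-y)^2}\ \Longrightarrow\ y\le\xi(\lambda),\qquad\text{and}\qquad pe^{-\lambda}\le\xi(\lambda)\le pe^{-(1-2p)\lambda}.
\end{equation}
Integration by parts gives
\[
\int_0^\infty\xi(\lambda)\,d\lambda=\int_0^p\frac{\log(p/y)}{(1-y)^2}\,dy=\int_0^p\frac{dy}{1-y}=\log\frac1{1-p}.
\]
Put $\zeta(t)=\sqrt{p/t}\,e^{-U^2/2}\,\mathbf 1\{t<2\}$, and take
\[
w(\lambda,r,h)=-L+\tfrac54(h-1)\min\{\lambda,2,U^2/h^2\},\qquad\theta(\lambda)=\int_\lambda^\infty\big(\xi(t)+\zeta(t)\big)\,dt .
\]
Then $w(0,0,h)=\log p$ and $\theta(0)\le\vartheta$. Since $\min\{2,U^2/h^2\}\le\sqrt2\,U/h$, we have $w\le-L/2$. By \eqref{eq:jensen}, every test has $x\le\sqrt p\le1/8$, and so $(1-x)^2\ge3/4$.

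Suppose first that $\lambda\ge2$. By \eqref{eq:jensen}, $g\le xm\le\sqrt p\,me^{-3m^2/2}\le1/8$. The first inequality in \eqref{eq:jensen}, with $w\le-L+\frac52(h-1)$ and $\log m\le m-1$, gives
\[
\log g\le-L+\tfrac72(m-1)-\lambda(m-g)^2\le-L-\lambda(1-g)^2+\big(\tfrac72-2\lambda(1-g)\big)(m-1).
\]
The last term is nonpositive. By \eqref{eq:xi}, $g\le\xi(\lambda)$, and \eqref{eq:test} holds.

Suppose now that $\lambda<2$. We use $w\le-L+\frac54\lambda(h-1)$ and $m^2\ge1+2(m-1)$ in \eqref{eq:jensen}. Since $2(1-x)^2\ge5/4$, we get $\log x\le-L-\lambda(1-x)^2$, so $x\le\xi(\lambda)$. Also $\theta(\lambda)\ge pe^{-\lambda}$ by \eqref{eq:xi}, and (T1) gives
\[
a\le\xi(\lambda)/\theta(\lambda)\le e^{2p\lambda}\le5/4 .
\]
Let $B=\{H\ge U/\sqrt\lambda\}$. If $\Pr[B]>0$, put $\rho=\sqrt\lambda\,m_B\ge U$. By \eqref{eq:jensen} and $\rho e^{-\rho^2/4}\le1$,
\[
\E[H;B]\le\sqrt{p/\lambda}\;\rho\,e^{-3\rho^2/4}\le\zeta(\lambda).
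\]
The same bound is trivial if $\Pr[B]=0$. On $\{H>0\}\setminus B$ we have $\dot w=\frac54(H-1)$. Therefore
\[
ag\le ax+a\,\E[H;B]+a\,\E\big[H-1;\{H>0\}\setminus B\big]\le a\big(\xi(\lambda)+\zeta(\lambda)\big)+x\,\E_+\dot w,
\]
which is \eqref{eq:test}.
\end{proof}

\paragraph{Consequences for i.i.d.\ data.} Let $\err(f)=\mu(\langle u,f\rangle\le0)$, so that a zero score counts as an error.

\begin{corollary}\label{cor:errors}
For the SVM, each of the following holds with probability at least $1-\delta$:
\begin{align}
n\err(f_S)&\le2.3\,K+7\log(1/\delta)+28,\label{eq:explicit}\\
n\err(f_S)&\le K+\sqrt{2K\Lambda}+C\Lambda .\label{eq:sharp}
\end{align}
\end{corollary}

\begin{proof}
Take $\ell(h)=\mathbf 1\{h\ge1\}$. By \eqref{eq:radius}, $n\err(f_S)\le n\cL_\ell+\log(2/\delta)$ outside an event of probability $\delta/2$.

For \eqref{eq:explicit}, use Theorem~\ref{thm:errors}(a) with $p=1/5$, for which $\vartheta<0.38$, and Lemma~\ref{lem:iid} at level $\delta/2$. The tangent at $v=7$ gives $2\log(2v+6)\le v/5+4.6$. Hence $n\cL_\ell\le6v+23\le2.3K+6\log(2/\delta)+23$, and \eqref{eq:explicit} follows.

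For \eqref{eq:sharp}, fix a small absolute constant $p_0\le1/64$. For each $k$, use Theorem~\ref{thm:errors}(b) with $p=\min\{p_0,\sqrt{2\Lambda_k/k}\}$, so that $\vartheta\le p+p^2/2+Cp^3$, and Lemma~\ref{lem:iid} at level $\delta_k$. Take a union bound and consider $k=\lceil K\rceil$. If $p=p_0$, then $k\le C\Lambda_k$, so $n\cL_\ell\le C\Lambda_k$. Otherwise $1\le\Lambda_k\le p_0^2k/2$, and $2v+6\le k/2$ provided $p_0$ was chosen small enough. Then $\log(1/\delta_k)+2\log(2v+6)\le\Lambda_k$, and
\[
n\cL_\ell\le K+\frac{pk}2+Cp^2k+\frac{\Lambda_k}p\le K+\sqrt{2k\Lambda_k}+C\Lambda_k .
\]
Finally, $\sqrt{2k\Lambda_k}\le\sqrt{2K\Lambda}+\sqrt{2\Lambda}$.
\end{proof}

The term $\log(K+2)$ in $\Lambda$ does not affect the rate. For every $\varepsilon>0$, \eqref{eq:sharp} implies $n\err(f_S)\le(1+\varepsilon)K+C_\varepsilon\log(2/\delta)$, with $C_\varepsilon$ depending only on $\varepsilon$. By Corollary~\ref{cor:hinge}, the same is true of the hinge loss clipped at one.

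\paragraph{Sharpness.} Fix $c<2$ and any $C$. We show that \eqref{eq:sharp} fails if $\sqrt{2K\Lambda}$ is replaced by $\sqrt{cK\Lambda}$. Take orthonormal vectors $e_0,e_1,\dots,e_{n^2}$. Let $u=e_0$ with probability $1-\nu/n$, and let $u$ be uniform on the other vectors otherwise. The SVM is the sum of the distinct vectors observed. Hence, with $R_0=0$,
\[
n\err(f_S)\ge\nu(1-1/n),\qquad K\le1+N,\qquad N\sim\mathrm{Bin}(n,\nu/n).
\]
Let $n\to\infty$, and then let $\nu\to\infty$ with $\log(1/\delta)=\nu^{1/4}$. Fix $c'\in(c,2)$. By the moderate deviation estimate for the Poisson law, the event $N\le\nu-\sqrt{c'\nu\log(1/\delta)}$ has probability $\delta^{c'/2+o(1)}>\delta$. On this event $\Lambda=(1+o(1))\log(1/\delta)$, and
\[
K+\sqrt{cK\Lambda}+C\Lambda\le\nu-\big(\sqrt{c'}-\sqrt c-o(1)\big)\sqrt{\nu\log(1/\delta)}<n\err(f_S).
\]
The same event rules out any coefficient of $K$ smaller than one. The hinge loss equals the classification loss in this example. So the leading coefficient in both parts of Corollary~\ref{cor:hinge} is optimal, as is the order of the square-root term in its first part. We do not claim that the exponent $3/4$ in its second part, or the term $4\log(K+2)$ in $\Lambda$, is optimal.

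\end{document}
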